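# Stripe: Sharp Error and Space Bounds for Streaming Temporal Personalized PageRank

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Temporal personalized PageRank (T-PPR) ranks past interactions by their influence on a node of a dynamic graph. The single-scan algorithm of Li, Shen, Chen and Yuan stores $K$ entries per node. Its additive error is at most $\theta_{\max}^{(K)}/(\alpha(1-\beta))$, where $\alpha$ is the termination probability, $\beta$ is the decay factor, and $\theta^{(K)}_{\max}$ is the supremum of the $K$-th largest T-PPR value over all inputs.

We present Stripe, a deterministic algorithm that stores $K$ entries per node and takes $O(K)$ time per interaction. For all $\alpha\le 1/2$ and all $\beta$, its error is at most $11\,\theta_{\max}^{(K+1)}$, whereas every $K$-entry dictionary has worst-case error at least $\theta_{\max}^{(K+1)}$. We also show that for fixed $\alpha,\beta$ the optimal error is $\Theta(K^{-1/p})$, where $p<1$ solves $\beta^p+((1-\alpha)(1-\beta))^p=1$. Moreover, $O(k\varepsilon^{-p})$ entries per node suffice to answer every top-$k$ query with relative error $\varepsilon$.

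For polynomial-length streams on $n$ nodes, we prove space lower bounds for arbitrary algorithms. The bound for sufficiently small additive error $\eta\ge1/n$ matches Stripe. The bound for top-$k$ queries holds on directed streams with large enough $k$, $\varepsilon\le1/2$ and $k\varepsilon^{-p}\le\sqrt n$. It matches Stripe for deterministic algorithms, and matches up to a factor $\log n$ for randomized ones.

## 1 INTRODUCTION

Temporal graph neural networks compute the embedding of a node from its past interactions, and recursively expanding those interactions is expensive. The Zebra framework [1] instead aggregates the few interactions with the largest T-PPR values. The later EAGLE model [2] uses the same primitive. Both rely on SANTA [1], which merges two dictionaries at each interaction and keeps the $K$ largest entries.

The guarantees of SANTA leave three gaps. Its additive bound [1, Theorem 7] carries the factor $1/\gamma$, where $\gamma=\alpha(1-\beta)$. This factor is $200$ for $\alpha=0.1$ and $\beta=0.95$. The bound is also stated in terms of $\theta_{\max}^{(K)}$, whose size was not determined. Finally, its relative bound [1, Theorem 8] is inversely proportional to the smallest stored value, so it does not tend to one as $K$ grows.

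This leads to the question: *how much memory is needed to maintain T-PPR to a given accuracy?*

A first step is to replace truncation by the merge rule for Misra–Gries summaries [3, 4]. The standard analysis gives error $(1-\alpha)/(K+1)$, which is optimal for general nonnegative vectors up to a constant factor. Our key observation is that T-PPR vectors are more concentrated than general vectors. Exponential decay forces all of them to obey a power law, whatever the degrees of the graph. Two difficulties remain. **First**, a top-$k$ query needs an error that is small compared with its own $k$-th value, which can be exponentially small in $k$. **Second**, a lower bound must rule out algorithms that share information between nodes.

Let $p\in(0,1)$ be the unique root of

$$\beta^p+\big((1-\alpha)(1-\beta)\big)^p=1. \tag{1}$$

For example, $1/p\approx1.24$ for $(\alpha,\beta)=(0.3,0.5)$, and $1/p\approx1.44$ for $(0.5,0.5)$. Put $\sigma=\min(\beta,1-\alpha)$. Constants in $O_\sigma$, $\Omega_\sigma$ and $\Theta_\sigma$ depend only on a positive lower bound for $\sigma$, so they stay bounded as $\alpha\to0$ and $\beta\to1$. Our contributions are as follows.

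- **Additive error.** Stripe has error at most $\min(\kappa_\alpha,1/\gamma)\,\theta_{\max}^{(K+1)}$, where $\kappa_\alpha$ does not depend on $\beta$. We have $\kappa_\alpha<11$ for $\alpha\le1/2$ and $\kappa_\alpha<4$ for $\alpha\le0.1$ (Theorem 7).
- **The exact rate.** For $K\ge1/\gamma$, we have $\theta_{\max}^{(K)}=\Theta_\sigma(\gamma(\gamma K)^{-1/p})$ (Theorems 3 and 10).
- **Relative error.** With $K\ge k+k\varepsilon^{-p}/(p\gamma)$, every error is at most $\varepsilon$ times the $k$-th largest value of the queried vector (Theorem 8). For $\varepsilon\le\sigma^4/241$, any dictionary with this guarantee needs $\Omega_\sigma(k\varepsilon^{-p}/\gamma)$ entries (Theorem 10).
- **Space complexity.** On polynomial-length streams, additive error $\eta\in[1/n,\sigma^2\gamma/180]$ takes $\Theta_\sigma(n\gamma^{p-1}\eta^{-p}\log n)$ bits, with or without randomization (Theorem 11). For fixed $\alpha,\beta$, deterministic top-$k$ answers on directed streams take $\Theta(nk\varepsilon^{-p}\log n)$ bits when $k$ is large enough, $\varepsilon\le1/2$ and $k\varepsilon^{-p}\le\sqrt n$. Randomization saves at most a factor $O(\log n)$ there (Theorem 12).

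Section 2 gives the background and Section 3 proves the structural results. Section 4 analyzes Stripe, and Section 5 proves the lower bounds. Sections 6 and 7 discuss related work and conclude. All results are theoretical, and we report no experiments.

## 2 BACKGROUND

Throughout, $\alpha,\beta\in(0,1)$. Table 1 lists the main notation.

**Table 1: Notation.**

| Notation | Meaning |
|---|---|
| $\gamma,\ b$ | $\alpha(1-\beta)$ and $(1-\alpha)(1-\beta)$, so that $\beta+b+\gamma=1$ |
| $p,\ \sigma$ | The root of Eq. 1, and $\min(\beta,1-\alpha)$ |
| $A$ | $(1-\alpha)^p\gamma^{p-1}/p$ |
| $K,\ k$ | Dictionary size and query size |
| $\pi_u,\ \tilde\pi_u$ | Exact and estimated T-PPR vector just after arc $u$ |
| $\theta_u^{(k)}$ | The $k$-th largest entry of $\pi_u$, or $0$ if there is none |
| $\theta_{\max}^{(k)}$ | The supremum of $\theta_u^{(k)}$ over all streams and arcs |

### 2.1 Temporal Personalized PageRank

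A *stream* is a sequence of interactions with strictly increasing integer timestamps. A directed interaction creates an *arc* $(i,j,t)$ from node $i$ to node $j$ at time $t$. An undirected interaction also creates $(j,i,t)$ if $i\ne j$. Self-loops are allowed, as in [1]. A stream may contain both kinds of interaction, and is called directed or undirected if it contains only that kind. We identify the arc $(i,j,t)$ with the temporal node $(j,t)$, which is its key in a dictionary.

**Definition 1 (T-PPR [1]).** A walk at $(i,t)$ stops with probability $\alpha$. Otherwise, suppose that $d$ arcs leave $i$ strictly before time $t$. If $d=0$, the walk is lost. If $d\geq1$, it traverses the $r$-th most recent of these arcs with probability $\beta^{r-1}(1-\beta)/(1-\beta^d)$ and continues from the corresponding temporal node. The T-PPR value of an arc is the probability that the walk stops immediately after traversing it.

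Thus the value of an arc is $\alpha$ times the probability of traversing it. For an arc $u=(i,j,t)$, let $\pi_u$ be the vector of values for the walk that starts from $i$ just after time $t$. A query at a node asks about $\pi_u$ for the latest arc $u$ leaving that node.

**Definition 2 (Approximate top-$k$ answer).** An *$\varepsilon$-approximate top-$k$ answer* for $\pi_u$ reports $\min(k,|\mathrm{supp}\,\pi_u|)$ arcs with estimates, such that:

1. each estimate is within a factor $1\pm\varepsilon$ of the true value;
2. each reported arc has value at least $(1-\varepsilon)\theta_u^{(k)}$;
3. each unreported arc has value at most $(1+\varepsilon)\theta_u^{(k)}$.

Conditions 2 and 3 follow the approximate top-$k$ problem of [7].

### 2.2 Decomposition

Let $u=(i,j,t)$ be the $d$-th arc leaving $i$. Let $u'$ and $u''$ be the latest arcs leaving $i$ and $j$, respectively, strictly before $t$. A missing arc is written $\bot$, with $\pi_\bot=0$. Put

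$$q_u=\frac{1-\beta}{1-\beta^d},\qquad a_u=1-q_u,\qquad b_u=(1-\alpha)q_u,\qquad c_u=\alpha q_u .$$

**Lemma 1 ([1, Theorem 4]).** *With $I_u$ the unit vector of $u$,*

$$\pi_u=a_u\pi_{u'}+b_u\pi_{u''}+(1-\alpha)c_uI_u. \tag{2}$$

*Proof.* A first step chooses $u$ with probability $q_u$. Given that it does not choose $u$, it is distributed as the first step of the walk for $\pi_{u'}$. □

Since $a_u+b_u+c_u=1$, Eq. 2 describes a *token* that scans the stream backward. At an arc $v$, the token *stays* at its node and passes to $v'$ with probability $a_v$. It *moves* and passes to $v''$ with probability $b_v$, and it halts with probability $c_v$. If $w_u(v)$ is the probability that the token started at $u$ visits $v$, then

$$\pi_u(v)=(1-\alpha)\,c_v\,w_u(v). \tag{3}$$

**Lemma 2.** *The $d$-th arc $u$ leaving a node satisfies*

$$\beta(1-\beta^{d-1})\le a_u\le\beta,\qquad b_u\ge b,\qquad c_u\ge\gamma,\qquad a_u^p+b_u^p\le1 .$$

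*Moreover, $p\ge1/\log_2(2/\sigma)$.*

*Proof.* The first three claims follow from $a_u=\beta(1-\beta^{d-1})/(1-\beta^d)$ and $q_u\ge1-\beta$. The function $\psi(a)=a^p+((1-\alpha)(1-a))^p$ is concave, and $\psi(\beta)=\psi(1)=1$. Hence $\psi\le1$ on $[0,\beta]$. Taking $a=a_u$ gives the fourth claim. Taking $a=\beta/2$ gives $2(\sigma/2)^p\le1$. □

## 3 FROM T-PPR TO A POWER LAW

For a nonnegative vector $x$ and $\eta>0$, define its *effective size*

$$F(x;\eta)=\sum_z\min\{1,\,x(z)/\eta\},\qquad F_u(\eta)=F(\pi_u;\eta).$$

It counts the entries above $\eta$ and charges the smaller entries in proportion to their mass. It is subadditive in $x$ and nonincreasing in $\eta$, and $F(cx;\eta)=F(x;\eta/c)$ for $c>0$. We bound it in three ways.

### 3.1 Global Power Law

**Theorem 3 (Power Law).** *For every stream, every arc $u$ and every $\eta>0$, we have $F_u(\eta)\le A\eta^{-p}$. In particular, $\theta_{\max}^{(k)}\le(A/k)^{1/p}$.*

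*Proof.* Let $\phi(s)=s$ on $[0,1]$ and $\phi(s)=1+(s^p-1)/p$ for $s\ge1$. Then $\phi'(s)=\min(1,s^{p-1})$ and $\phi(s)\le s^p/p$. For an arc $u$, put

$$G(s)=\phi(s)-\phi(a_us)-\phi(b_us).$$

For $s\le1$ we have $G(s)=c_us$. For $s\ge1$, Lemma 2 gives $G'(s)\ge s^{p-1}(1-a_u^p-b_u^p)\ge0$, so $G(s)\ge c_u\ge\gamma$. In both cases,

$$G(s)\ge\min(\gamma,c_us). \tag{4}$$

We claim that $\gamma F_u(\eta)\le\phi(s)$ for all $\eta>0$, where $s=(1-\alpha)\gamma/\eta$. This holds for $\bot$. By induction on time, Eq. 2, subadditivity and Eq. 4 give

$$\gamma F_u(\eta)\le\phi(a_us)+\phi(b_us)+\min(\gamma,c_us)\le\phi(s).$$

Therefore $F_u(\eta)\le s^p/(p\gamma)=A\eta^{-p}$. The last assertion follows because $F_u(\theta_u^{(k)})\ge k$ whenever $\theta_u^{(k)}>0$. □

### 3.2 Local Power Law

The same decay holds below the $k$-th largest entry of each vector, however small that entry is.

**Theorem 4 (Local Power Law).** *If $\theta=\theta_u^{(k)}>0$, then for every $\varepsilon>0$,*

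$$F_u(\varepsilon\theta)\le k-1+\frac{k\,\varepsilon^{-p}}{p\gamma}.$$

*Proof.* Give each arc $v$ two pointers, to $v'$ and to $v''$. Let $S$ be the set of arcs reachable from $u$ by a pointer path all of whose arcs, including both ends, have $\pi_u$-value greater than $\theta$. Then $|S|\le k-1$.

Let $B$ be the set of arcs outside $S$ that receive a pointer from $S$. If $S$ is empty, let $B=\{u\}$. A nonempty $S$ has $2|S|$ pointers, at least $|S|-1$ of which end in $S$. Hence $|B|\le k$.

Each $v\in B$ has $\pi_u(v)\le\theta$, since otherwise it would belong to $S$. By Eq. 3, $w_u(v)\le\theta/((1-\alpha)\gamma)$. Expanding Eq. 2 at the arcs of $S$ gives

$$\pi_u=x+\sum_{v\in B}\omega_v\pi_v ,$$

where $x$ is supported on $S$ and $\omega_v\le w_u(v)$ is the probability that $v$ is the first arc outside $S$ visited by the token. By Theorem 3,

$$F(\omega_v\pi_v;\varepsilon\theta)\le F_v\big(\varepsilon(1-\alpha)\gamma\big)\le\frac{\varepsilon^{-p}}{p\gamma}.$$

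Summing over $B$ and adding $F(x;\varepsilon\theta)\le k-1$ proves the theorem. □

### 3.3 Packing Small Entries

Next we show that the mass of the small entries can be repacked into large entries of another stream. Define

$$\kappa_\alpha=\max_{1/2\le s\le3/2}\ s^{-1}(1-\alpha)^{-1-s/\alpha}.$$

The expression is log-convex in $s$ and increasing in $\alpha$. Evaluating the endpoints gives $\kappa_{0.1}<4$, $\kappa_{0.3}<6$ and $\kappa_{0.5}<11$.

**Theorem 5 (Packing).** *Let $0<\eta\le\alpha$ and let $N$ be a positive integer. If $F_u(\eta)\ge N$ for some arc $u$ of some stream, then $\theta_{\max}^{(N)}\ge\eta/\kappa_\alpha$.*

*Proof.* Let $u$ leave node $i$. Delete all later interactions and consider the walk of Definition 1 that defines $\pi_u$.

We classify the arcs from newest to oldest. Let $f(z)$ be the probability that the walk traverses $z$ and that all arcs it traversed before $z$ are heavy. Call $z$ *heavy* if $\alpha f(z)\ge\eta$, and *light* otherwise. This is well defined because timestamps strictly decrease along a walk.

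Let $H$ be the number of heavy arcs. Give each light arc the size $\alpha f(z)/\eta<1$, and let $s^*$ be the total size. Walks using only heavy arcs contribute to at most $H$ entries of $\pi_u$. The remaining walks have total probability $s^*\eta/\alpha$. Hence

$$N\le F_u(\eta)\le H+s^*/\alpha. \tag{5}$$

- **Case $s^*\ge1/2$.** Partition the light arcs into groups with sizes in $[1/2,3/2]$. To do so, start from singletons and repeatedly unite two groups of size less than $1/2$. If one such group remains, add it to any other group.

  For each group of size $s$, create a directed path of $\lceil s/\alpha\rceil$ arcs on new nodes. Its timestamps decrease along the path and precede the whole stream. Redirect every arc of the group to the first node of the path. If this affects an undirected interaction, replace it by two consecutive directed interactions, with a redirected arc second. Then renumber the timestamps.

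  Walks along heavy arcs face the same choices as before, so $f$ is unchanged and each heavy arc has value at least $\eta$. The path of a group is entered with probability $s\eta/\alpha$. Its $r$-th arc therefore has value
  $$s\eta(1-\alpha)^r\ge s\eta(1-\alpha)^{1+s/\alpha}\ge\eta/\kappa_\alpha .$$
  By Eq. 5, there are at least $N$ heavy arcs and path arcs in total.

- **Case $s^*<1/2$.** Put $r=\lfloor s^*/\alpha\rfloor$, so that $N\le H+r$. Append a directed path of $r$ arcs from new nodes into $i$, newer than the whole stream and with timestamps decreasing along the path. Query its first node. The path arcs have values at least $\alpha(1-\alpha)^r$, and the heavy arcs have values at least $\eta(1-\alpha)^r$. Both are at least $\eta/\kappa_\alpha$, since $\eta\le\alpha$ and $r\le1/(2\alpha)$. □

## 4 THE STRIPE ALGORITHM

### 4.1 Algorithm Overview

Stripe applies the Misra–Gries merge rule of Agarwal et al. [4] to Eq. 2.

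- **Data structure.** Each node stores its out-degree and a dictionary with at most $K$ entries, sorted by key.
- **Update.** Each new arc is processed by Algorithm 1. For an undirected interaction, both updates read the old dictionaries.

**Algorithm 1: Stripe update for a new arc $u$.**

1. $x\leftarrow a_u\tilde\pi_{u'}+b_u\tilde\pi_{u''}+(1-\alpha)c_uI_u$, where $\tilde\pi_\bot=0$.
2. $\lambda_u\leftarrow$ the $(K+1)$-th largest entry of $x$, or $0$ if there is none.
3. $\tilde\pi_u\leftarrow\max(x-\lambda_u,0)$ entrywise, discarding zeros.

**Complexity.** Merging sorted lists and linear-time selection take $O(K)$ time per interaction. The total space is $O(nK)$ words.

SANTA differs in line 3, where it keeps the largest entries unchanged. The next example shows that this can cost the factor $1/(1-\beta)$ in its bound.

**Example 1.** Let $K=\lceil\alpha/(1-\beta)\rceil$, so that $\beta^{K-1}>1-\alpha$. Insert an arc $z$ from $j$ to $l$, then $K$ arcs from $i$ to $l$, and then many arcs from $i$ to $j$. In each of the last updates $u$, the $K$ newest arcs of $i$ have values at least $\alpha(1-\alpha)q_u\beta^{K-1}$. The arc $z$ enters the merge with the smaller value $\alpha(1-\alpha)^2q_u$, so SANTA always discards it. Its true value tends to $\alpha(1-\alpha)^2$, although $\theta_{\max}^{(K)}\le1/K\le(1-\beta)/\alpha$.

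### 4.2 Theoretical Guarantees

Put $r_u=\pi_u-\tilde\pi_u$, and define $\Delta_\bot=0$ and $\Delta_u=a_u\Delta_{u'}+b_u\Delta_{u''}+\lambda_u$. The following lemma adapts the arguments of [4, 5] to weighted merges.

**Lemma 6.** *Entrywise, $0\le r_u\le\min(\pi_u,\Delta_u)$. Moreover, $F_u(\eta)\ge K+1$ whenever $0<\eta\le\Delta_u$.*

*Proof.* By Eq. 2,

$$r_u=a_ur_{u'}+b_ur_{u''}+\min(x,\lambda_u).$$

The last vector has entries in $[0,\lambda_u]$ and total mass at least $(K+1)\lambda_u$. Induction gives $0\le r_u\le\Delta_u$ and $\|r_u\|_1\ge(K+1)\Delta_u$. Also $r_u\le\pi_u$, because $\tilde\pi_u\ge0$. If $\Delta_u>0$, it follows that

$$(K+1)\Delta_u\le\|r_u\|_1\le\Delta_uF_u(\Delta_u). \tag{6}$$

The claim follows because $F_u$ is nonincreasing. □

**Theorem 7 (Additive Error Bound).** *For every stream, every arc $u$ and every $K\ge1$, Stripe never overestimates a value, and*

$$\|\pi_u-\tilde\pi_u\|_\infty\le\min\Big\{\kappa_\alpha,\ \frac1{\alpha(1-\beta)}\Big\}\,\theta_{\max}^{(K+1)}. \tag{7}$$

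*In addition,*

$$\|\pi_u-\tilde\pi_u\|_\infty\le\Big(\frac A{K+1}\Big)^{1/p},\qquad \|\pi_u-\tilde\pi_u\|_1\le A^{1/p}(K+1)^{1-1/p}. \tag{8}$$

*Proof.* Let $E=\|r_u\|_\infty$, and assume $E>0$. We have $E\le\Delta_u$, and $E\le\alpha$ because no T-PPR value exceeds $\alpha$. Lemma 6 gives $F_u(E)\ge K+1$, so Theorem 5 gives $E\le\kappa_\alpha\theta_{\max}^{(K+1)}$.

In every update $x\le\pi_u$, and hence $\lambda_u\le\theta_{\max}^{(K+1)}$. Since $a_u+b_u\le1-\gamma$, induction gives $\Delta_u\le\theta_{\max}^{(K+1)}/\gamma$. This proves Eq. 7.

By Eq. 6 and Theorem 3, $K+1\le A\Delta_u^{-p}$ and $\|r_u\|_1\le A\Delta_u^{1-p}$. These two inequalities give Eq. 8. □

**Implication of Theorem 7.** A dictionary with $K$ entries omits one of the $K+1$ largest values, so its worst-case error is at least $\theta_{\max}^{(K+1)}$. Stripe is therefore within a factor $\kappa_\alpha$ of the best such dictionary, even one computed offline, and Eq. 7 is never weaker than the bound for SANTA. The $\ell_1$ bound also shows that aggregating bounded features with the weights $\tilde\pi_u$ approximates full T-PPR aggregation to within $O(K^{1-1/p})$ for fixed $\alpha,\beta$.

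**Theorem 8 (Relative Error Bound).** *Let $0<\varepsilon<1$ and $K\ge k+k\varepsilon^{-p}/(p\gamma)$. For every stream and every arc $u$,*

$$\|\pi_u-\tilde\pi_u\|_\infty\le\varepsilon\,\theta_u^{(k)},$$

*and the $k$ largest stored entries form an $\varepsilon$-approximate top-$k$ answer.*

*Proof.* Write $\theta=\theta_u^{(k)}$. If $\theta=0$, then $F_u(\eta)<k$ for every $\eta$. Lemma 6 forces $\Delta_u=0$, and the dictionary is exact.

If $\theta>0$, Theorem 4 gives $F_u(\varepsilon\theta)<K+1$, so $\Delta_u<\varepsilon\theta$ by Lemma 6. At least $k$ arcs then have estimates of at least $(1-\varepsilon)\theta$. Each reported arc $z$ thus satisfies

$$(1-\varepsilon)\theta\le\tilde\pi_u(z)\le\pi_u(z)\le\tilde\pi_u(z)+\varepsilon\theta\le\frac{\tilde\pi_u(z)}{1-\varepsilon}.$$

An unreported arc has an estimate no larger than the $k$-th largest estimate, which is at most $\theta$. Its value is therefore at most $(1+\varepsilon)\theta$. □

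**Implication of Theorem 8.** The required $K$ does not depend on the graph or on the query. Whenever $\theta_u^{(k+1)}<(1-\varepsilon)\theta_u^{(k)}$, Stripe returns the exact top-$k$ set.

**Finite precision.** Suppose that lines 1 and 3 round down to floating-point numbers with relative error at most $\xi$. Split the error into the mass removed by subtraction and the mass lost by rounding. The first part obeys the recursion in the proof of Lemma 6, so the bounds on $\Delta_u$ are unchanged. Each update adds at most $2\xi\pi_u$ to the second part, which by Eq. 2 is at most $2\xi m\pi_u$ after $m$ interactions.

We therefore obtain additive error $\eta$ by choosing $K$ for $\eta/2$ and taking $\xi=\eta/(4m)$. We obtain $\varepsilon$-approximate top-$k$ answers by choosing $K$ for $\varepsilon/4$ and taking $\xi=\varepsilon/(8m)$. One update reduces the smallest nonzero stored value by at most a factor polynomial in $1/(\xi\sigma\gamma)$. Hence $O(\log n)$ bits per entry suffice when $m$, the timestamps and $1/(\xi\sigma\gamma)$ are polynomial in $n$.

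## 5 LOWER BOUNDS

### 5.1 A Gadget

For $0<\delta\le1$, put $T=3/(\gamma\delta)$ and $W=2\lceil\gamma^{-1}\ln(2T)\rceil$. Then

$$\beta^{W/2}\le(1-\gamma)^{W/2}\le\frac1{2T}=\frac{\gamma\delta}6. \tag{9}$$

**Lemma 9.** *There is a block of interactions on a root $o$ and at most $2/\delta$ helper nodes, which can be taken all directed or all undirected, with the following properties. Wherever the block is placed in a stream, the T-PPR vector of $o$ just after the block has:*

*(a) at least $\sigma\delta^{-p}/(4\gamma)$ marked self-loops of the block with value at least $\sigma^2\gamma\delta/60$;*

*(b) no value greater than $2\gamma$.*

*Proof.* The block begins with a *buffer* of $W$ self-loops at each of its nodes. A main part of at most $T$ interactions follows.

In the main part, Lemma 2 and Eq. 9 show that the token stays with probability at least $\beta(1-1/(2T))$ and moves with probability at least $b$. Every trajectory through the main part therefore has at least half of its *ideal* probability, which is computed with $\beta$ and $b$. We describe the main part from newest to oldest, in three phases.

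- **Split.** Let $\mu=\min(\beta,b)\ge\sigma(1-\beta)$, and give $o$ weight $1$. While some node has weight $w>\delta/\mu$, add an interaction from it to an unused helper. Give these two nodes the weights $\beta w$ and $bw$. At the end, call the weighted nodes *leaves*. Their weights are the ideal probabilities of reaching them, and by Eq. 1,
  $$\delta\le w\le\delta/\mu,\qquad \sum w\le1,\qquad \sum w^p=1. \tag{10}$$

- **Spread.** Let $D=\lfloor1/(1-\beta)\rfloor$. For a leaf of weight $w$, put $g=\min(D,\lfloor w/\delta\rfloor)$. Since $w/\delta\le1/\mu\le2D/\sigma$, we have $\sigma w/(2\delta)\le g\le w/\delta$. Take $g$ unused helpers, and add $\lfloor D/g\rfloor$ interactions from the leaf to each of them.

  Consider a trajectory that moves at one of these interactions and stays at all others that it meets. Its ideal probability in this phase is at least $b\beta^{D-1}\ge b/e$. Since $Db\ge\sigma/2$, each of the $g$ helpers ends this phase with ideal probability at least
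  $$w\cdot\frac D{2g}\cdot\frac be\ge\frac{\sigma\delta}{4e}.$$

- **Hold.** At each helper of the spread phase, add $L=\lfloor1/\gamma\rfloor$ self-loops, and mark them.

There are at most $1/\delta$ leaves and at most $1/\delta$ spread helpers. Each phase thus has at most $1/(\gamma\delta)$ interactions, as required.

Since $(1-\gamma)^{L-1}\ge1/e$, each marked loop is visited with true probability at least $\sigma\delta/(8e^2)$. By Eq. 3, its value is at least $\sigma^2\gamma\delta/60$. By Eq. 10, the number of marked loops is

$$L\sum g\ \ge\ \frac\sigma{4\gamma}\sum\frac w\delta\ \ge\ \frac\sigma{4\gamma}\sum\Big(\frac w\delta\Big)^p=\frac{\sigma\delta^{-p}}{4\gamma}.$$

This proves (a). For (b), an arc $v$ in the main part or among the newer $W/2$ buffer loops of its node has $c_v\le\gamma/(1-\beta^{W/2})\le2\gamma$. To visit any other arc, the token must survive $W/2$ self-loops, which has probability at most $\gamma$ by Eq. 9. Now apply Eq. 3. □

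### 5.2 Dictionary Size

**Theorem 10 (Dictionary Lower Bound).** *The following statements hold for all streams, and also when only directed or only undirected streams are allowed.*

*(a) For $K\ge1/\gamma$, we have $\theta_{\max}^{(K)}=\Theta_\sigma\big(\gamma(\gamma K)^{-1/p}\big)$.*

*(b) For every $k$ and every $0<\varepsilon\le\sigma^4/241$, some $\pi_u$ has $\Omega_\sigma(k\varepsilon^{-p}/\gamma)$ entries greater than $\varepsilon\theta_u^{(k)}$.*

*Proof.* For (a), Theorem 3 gives the upper bound $\gamma(p\gamma K)^{-1/p}$. For the lower bound, apply Lemma 9 with $\delta=(\sigma/(4\gamma K))^{1/p}\le1$. Lemma 2 bounds $1/p$ in terms of $\sigma$.

For (b), build a binary tree on new nodes. Each internal node interacts with its two children, and deeper interactions are older. The walk from the root reaches a child with at least $\sigma^2/2$ times the probability of reaching its parent. Grow the tree by always expanding the most probable leaf, until it has $\lceil k/2\rceil$ leaves. If $\rho$ is the largest leaf probability, then all leaf probabilities lie in $[\sigma^2\rho/2,\rho]$.

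Make each leaf the root of its own gadget with $\delta=241\varepsilon/\sigma^4$. These gadgets use disjoint nodes and precede the tree. The tree contributes at most $k-1$ nonzero entries, so Lemma 9(b) gives $\theta_u^{(k)}\le2\gamma\rho$ at the root. Each marked loop has value at least $\sigma^4\gamma\delta\rho/120>2\varepsilon\gamma\rho$. There are at least $k\sigma\delta^{-p}/(8\gamma)$ marked loops. □

**Implication of Theorem 10.** Up to constants depending on $\sigma$, and in the stated ranges, no dictionary improves on the $\ell_\infty$ bounds of Theorems 7 and 8. For Theorem 8 this covers the joint dependence on $k$, $\varepsilon$ and $\gamma$.

### 5.3 Space of Arbitrary Algorithms

We now allow any one-pass algorithm, with unlimited time and free random bits. Streams have $n$ nodes, and their lengths and timestamps are bounded by a sufficiently large polynomial in $n$. A randomized algorithm must answer each fixed query on each fixed stream correctly with probability at least $2/3$.

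We use a standard encoding fact. Let $X_1,\dots,X_L$ be independent and uniform on a set of size $Q\ge2$, and let $R$ be an independent random string. If each $X_i$ can be recovered with probability at least $2/3$ from $R$ and an $S$-bit memory state $Y$, then

$$S\ge\sum_i I(X_i;Y\mid R)=\Omega(L\log Q). \tag{11}$$

The first step uses independence, and the second is Fano's inequality [15].

**Theorem 11 (Space for Additive Error).** *Let $1/n\le\eta\le\sigma^2\gamma/180$. Returning a dictionary with $\ell_\infty$ error at most $\eta$ for a queried node has space complexity*

$$\Theta_\sigma\big(n\,\gamma^{p-1}\eta^{-p}\log n\big)\ \text{ bits}.$$

*The upper bound is deterministic. The lower bound holds for randomized algorithms, on directed streams and on undirected streams.*

*Proof.* The upper bound follows from Eq. 8 and the discussion of finite precision.

For the lower bound, put $\delta=180\eta/(\sigma^2\gamma)\in[180/n,1]$. Concatenate $\lfloor n/2\rfloor$ gadgets with distinct roots and one shared set of at most $n/90$ helpers. Since $1/\gamma$ and $1/\delta$ are at most $n$, the stream has polynomial length. Each gadget has $N=\Omega_\sigma(\gamma^{p-1}\eta^{-p})$ marked loops, each of value at least $3\eta$ for its root. Later gadgets do not change the vector of that root.

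Assign each interaction its own window of $n$ consecutive timestamps. Choose the timestamp of each marked loop uniformly and independently from its window. This does not affect the order of the interactions or their values.

Consider a marked loop at a helper $j$. Among the keys $(j,\tau)$ with $\tau$ in its window, exactly one has value at least $3\eta$, and the others have value $0$. A correct dictionary for a root therefore reveals all $N$ timestamps chosen in its gadget. Apply Eq. 11 with $L=\lfloor n/2\rfloor$ and $Q=n^N$. □

A top-$k$ answer exposes only $k$ entries, so that problem needs a different argument. We use later interactions to lift a hidden entry into the top $k$.

**Theorem 12 (Space for Top-$k$ Queries).** *Fix $\alpha,\beta$. There is a constant $k_0$ such that the following holds whenever $k\ge k_0$, $0<\varepsilon\le1/2$ and $k\varepsilon^{-p}\le\sqrt n$. On directed streams, $\varepsilon$-approximate top-$k$ answers have deterministic space complexity $\Theta(nk\varepsilon^{-p}\log n)$ bits. Randomized algorithms need $\Omega(nk\varepsilon^{-p})$ bits.*

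*Proof.* The upper bound follows from Theorem 8 and the discussion of finite precision. We prove the lower bounds.

**Parameters.** Let $\bar\theta=(A/k)^{1/p}\ge\theta_{\max}^{(k)}$. For $k_0$ large enough, there is an integer $h\geq0$ with

$$\zeta:=\frac{\alpha\beta}{1+\beta}(1-\alpha)^{h+2}\in\Big(2\bar\theta,\ \frac{2\bar\theta}{1-\alpha}\Big].$$

Note that $h=O(\log k)$. Put $C=\alpha(1-\alpha)^2b$ and $\delta=32\varepsilon\zeta/C$, so that $\delta=\Theta(\varepsilon k^{-1/p})$. Increasing $k_0$ ensures $\delta\le C$. By Eq. 10, the split phase with this $\delta$ has $N$ leaves, where $(\mu/\delta)^p\le N\le\delta^{-p}$. Thus $N=\Theta(k\varepsilon^{-p})$.

**Encoding.** Let $M=2$ in the randomized case and $M=\lfloor n^{1/4}\rfloor$ in the deterministic case. Create reference nodes $y_{\ell,x}$ for $\ell\le N$ and $x\le M$. At the start of the stream, each receives its only outgoing arc, which leads to a common sink.

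For each of $\lfloor n/2\rfloor$ roots $o$, choose independent uniform symbols $X_{o,1},\dots,X_{o,N}\in\{1,\dots,M\}$ and append a block. In chronological order, the block consists of:

1. the buffer;
2. an arc from the $\ell$-th leaf to $y_{\ell,X_{o,\ell}}$, for each $\ell$;
3. the interactions of the split phase.

All blocks share their helpers. We use $O(n^{3/4})$ nodes besides the roots, which fits because $n\ge k_0^2$ is large. The stream has polynomial length.

Let $z$ be the arc leaving $y_{\ell,x}$, and let $\pi_o$ be the final vector of $o$. If $X_{o,\ell}=x$, the token from $o$ visits $z$ with probability at least $b\delta/2$, as in Lemma 9. Since $c_z=\alpha$,

$$\pi_o(z)\ge\alpha(1-\alpha)b\delta/2.$$

If $X_{o,\ell}\ne x$, the token can reach $z$ only by surviving a whole buffer. By Eq. 9,

$$\pi_o(z)\le\delta^2/36\le C\delta/36\le\varepsilon\zeta.$$

**Decoding.** Continue the stream from the stored memory state. Add a path of $h$ arcs from new nodes into $y_{\ell,x}$, with timestamps decreasing along the path. Give a further new node an arc to the first node of this path, followed by an arc to $o$. Query this last node, and call its vector $\pi$. By Definition 1,

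$$\pi(z)=\zeta+\frac{1-\alpha}{1+\beta}\,\pi_o(z).$$

Hence $\pi(z)\ge\zeta+C\delta/4=(1+8\varepsilon)\zeta$ if $X_{o,\ell}=x$, and $\pi(z)\le(1+\varepsilon)\zeta$ otherwise.

In both cases $\pi(z)>2\bar\theta$, so a correct answer must report $z$. Its estimate distinguishes the two cases, because $(1-\varepsilon)(1+8\varepsilon)>(1+\varepsilon)^2$ for $\varepsilon\le1/2$.

When $M=2$, one test recovers $X_{o,\ell}$ with probability at least $2/3$. For a deterministic algorithm, we run the test for every $x$ on a copy of the memory state. Eq. 11 gives $\Omega(nN\log M)$ bits in both cases. □

## 6 RELATED WORK

**Temporal PageRank.** T-PPR, its decomposition and SANTA are due to Li et al. [1], whose bounds are the closest predecessors of ours. EAGLE [2] reuses their update algorithm. We know of no later improvement of these bounds and no earlier space lower bound for T-PPR. Temporal PageRank [12], projected temporal walk matrices [13] and time-decay PageRank on aggregated graphs [14] concern different scores.

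**Counter Summaries.** The subtraction rule is due to Misra and Gries [3], and its use for merging is due to Agarwal et al. [4]. Berinde et al. [5] bound its error by the tail mass, and Lemma 6 is a form of their bound. Top-$k$ guarantees for counter summaries are known when the input is assumed to be Zipfian [5, 11]. Theorems 3–5 supply the needed tail bounds for every T-PPR vector, with no distributional assumption.

**Personalized PageRank.** Sarlós et al. [6] combine rounding and sketches with the dynamic program for static PageRank, and prove space optimality by communication arguments. Our plan follows theirs. Their space per node grows like $1/\eta$, whereas T-PPR admits the smaller power $\eta^{-p}$. Gleich, Kloster and Nassar [10] prove localization of static PageRank under assumptions on the degree sequence, which we do not need. Eq. 1 has the form of Moran's equation for self-similar sets [8], and our splitting procedures resemble Tunstall's construction [9].

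## 7 CONCLUSION

Every T-PPR vector obeys a power law whose sharp exponent is determined by Eq. 1. Using this law and a packing argument, we showed that Stripe replaces the factor $1/(\alpha(1-\beta))$ in the error bound of SANTA by a constant below $11$ for $\alpha\le1/2$. It also answers top-$k$ queries with any prescribed relative error, and it meets our space lower bounds in the stated ranges.

For algorithms that report only the top $k$ entries, three questions remain open: the space needed on undirected streams, the optimal dependence on $\gamma$, and whether randomization can save the factor $\log n$.
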